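# Betting Strategies, Market Selection, and the Halting Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Kets, Pennock, Sethi, and Shah (2014) ask how limiting wealth and prices depend on beliefs and strategies when traders bet repeatedly on independent tosses of one coin. We show that, for the class of monotone betting strategies they introduce, these limits cannot be computed. We construct a fixed market in which a trader who knows the true probability ends up, with high probability, with all of the wealth or none of it, according to whether a program encoded in the initial wealth halts. For any ε > 0, the market can be chosen so that no algorithm estimates this trader's limiting expected wealth to within 1/2 − ε. Only one trader in the market overestimates the true probability. This is the least possible: if none does, then under a mild regularity condition, limiting expected wealth can be computed to any accuracy. The strategies in the construction are precisely tuned, and are not of the Kelly or CRRA form.

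## Introduction

A common argument for prediction markets is that they improve with use. Money moves from poor forecasters to good ones, and influence over the price moves with it.

Kets et al. (2014) examine this argument in a spare setting. Finitely many traders with fixed beliefs bet on a sequence of independent Bernoulli trials. Each stakes a fraction of his wealth that depends only on the price, and that grows as the price moves away from his belief. They identify the survivor among Kelly bettors and treat two traders who err in the same direction. For fractional Kelly and constant relative risk aversion (CRRA) bettors, they estimate limiting expected wealth and prices by simulation. They close by asking how these limits vary with the number of participants, their beliefs, and the mix of strategies.

We determine a boundary for this program. If all beliefs lie on one side of the truth and strategies are regular, we show that one trader takes everything, and that each trader's chance of doing so can be computed. If a single trader lies on the other side, the market can simulate a universal computer. The simulation succeeds with probability as close to 1 as desired, although every payoff is decided by a coin toss. Its input is the initial distribution of wealth, which is very unequal. If the computation halts, a trader with the correct belief takes over and the price converges to the truth. Otherwise he vanishes, and the price is wrong in almost all periods.

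The construction uses a fixed number of traders. Their beliefs can be any distinct numbers such that one equals the truth and exactly one exceeds it. For suitable beliefs, all bets are arbitrarily small and every trader maximizes the expectation of a concave utility of his one-period return.

The literature on market selection includes Kelly (1956), Blume and Easley (1992; 2006), and Sandroni (2000). For the present model, the closest result is that of Bottazzi and Giachini (2019a). They give simple survival criteria for two traders with general strategies, and show that luck can decide the winner. Bottazzi and Giachini (2019b) study survival and price accuracy for fractional Kelly traders, and Dindo and Massari (2020) establish a wisdom of crowds for agents who learn from prices.

The closest impossibility results concern deterministic replicator dynamics. Andrade, Frongillo, and Piliouras (2023) prove that they are Turing complete, and Hirota (2026) proves that their basin probabilities can be noncomputable. These results do not transfer directly. Our traders interact through one price, monotonicity restricts their payoffs, and they face fresh noise in every period. Noise often restores computability (Braverman, Grigo, and Rojas 2012). Svozil (2026) and Weinberger (2026) obtain undecidability in markets from trading programs and from conditional order routing, whereas our traders have no memory. We borrow two ideas. One is the cycle of ever longer episodes of dominance found by May and Leonard (1975), whose time averages were studied by Gaunersdorfer (1992). The other is computation by piecewise linear maps (Moore 1990; Koiran, Cosnard, and Garzon 1994).

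## Preliminaries

There are $n$ traders with distinct beliefs $0<p_1<\dots<p_n<1$. The outcomes $X^1,X^2,\dots$ are independent Bernoulli trials with success probability $p^*\in(0,1)$. Trader $i$ has wealth $w_i^t>0$ after period $t$, and total wealth is 1.

At price $p$, trader $i$ stakes the fraction $b_i(p)$ of his wealth, on the event if $p<p_i$ and against it if $p>p_i$. Kets et al. require that $b_i:[0,1]\to[0,1]$ vanish exactly at $p_i$, be less than 1 on $(0,1)$, and be nondecreasing as $p$ moves away from $p_i$ in either direction. We call such a strategy *regular* if, on $[p_1,p_n]$, it is also Lipschitz and at least a positive multiple of $|p-p_i|$. Fractional Kelly and CRRA strategies are regular, as are all strategies in this paper. A market is *computable* if $p^*$, the beliefs, and the strategies are computable.

Trader $i$ holds $s_i(p)$ contracts per unit of wealth, where $s_i(p)=b_i(p)/p$ for $p\le p_i$ and $s_i(p)=-b_i(p)/(1-p)$ otherwise. The price $p^t$ and the new wealth are given by

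$$\sum_i w_i^{t-1}s_i(p^t)=0,\qquad w_i^t=w_i^{t-1}\left[1+s_i(p^t)(X^t-p^t)\right].\tag{1}$$

Each $s_i$ is continuous and strictly decreasing on $[p_1,p_n]$. The price is therefore unique, lies in this interval, and depends continuously on wealth. In a computable market it is a computable function of wealth. Market clearing and regularity give, for every $j$,

$$|p^t-p_j|=O(1-w_j^{t-1}).\tag{2}$$

Constants in $O(\cdot)$ may depend on the market, but not on time or initial wealth.

We call $y_i^t=-\log w_i^t$ the *deficit* of trader $i$. Its increments are bounded. Their conditional mean at price $p$ is the Lipschitz function

$$\ell_i(p)=-\mathbb E\log\left[1+s_i(p)(X-p)\right].$$

By (2), the *loss rate* $a_{ij}=\ell_i(p_j)$ is the drift of $i$'s deficit when $j$ holds almost all of the wealth. We then say that $j$ *leads*. Note that $a_{jj}=0$. If $p_j=p^*$, Jensen's inequality gives $a_{ij}>0$ for all $i\ne j$.

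**Proposition 1.** *If $p_j=p^*$, then $w_j^t$ is a submartingale and converges almost surely to 0 or 1.*

*Proof.* Its expected increment is $w_j^{t-1}s_j(p^t)(p^*-p^t)\ge0$, so it converges. If the limit is positive, (1) forces $s_j(p^t)\to0$, and hence $p^t\to p^*$. The strong law for martingales then gives $y_i^t/t\to a_{ij}>0$ for all $i\ne j$. □

## Theoretical Results

We first settle the one-sided case. The next three subsections supply the parts of a universal market, and the last one assembles them.

### Beliefs on One Side of the Truth

**Theorem 1.** *Suppose that strategies are regular and that $p_n\le p^*$ (or $p_1\ge p^*$). Then:*

1. *almost surely, the wealth of some trader converges to 1, and*
2. *for each computable such market, there is an algorithm that takes rational $w^0$ and $\delta>0$ and computes every $\lim_t\mathbb E[w_j^t]$ to within $\delta$.*

*Proof.* By symmetry, let $p_n\le p^*$. Put $V_k^t=\sum_{i\ge k}w_i^{t-1}s_i(p^t)$, so that $V_1^t=V_{n+1}^t=0$. Buyers have higher beliefs than sellers, so $V_k^t\ge0$. The sum $\sum_{i\ge k}w_i^t$ has expected increment $V_k^t(p^*-p^t)\ge0$. Hence, almost surely, $w^t$ converges and

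$$\sum_t V_k^t(p^*-p^t)<\infty\quad\text{for all }k.\tag{3}$$

By (1), a trader with positive limiting wealth has belief equal to the limiting price. This proves part 1.

Let $\Omega_j$ be the event that $w_j^t\to1$, so that $\lim_t\mathbb E[w_j^t]=\Pr(\Omega_j)$. Call $j$ *stable* if $a_{ij}>0$ for all $i\ne j$.

Suppose that $j$ is not stable, so that $p_j<p^*$. We have $w_i^{t-1}s_i(p^t)=V_i^t-V_{i+1}^t$. On $\Omega_j$, (3) therefore gives $\sum_tw_i^t<\infty$ for each $i\ne j$, and (2) gives $\sum_t|p^t-p_j|<\infty$. Take $i\ne j$ with $a_{ij}\le0$. On $\Omega_j$ the accumulated drift of $y_i^t$ is bounded above, yet $y_i^t\to\infty$. A martingale with bounded increments tends to $+\infty$ with probability zero, so $\Pr(\Omega_j)=0$.

Now suppose that $j$ is stable. For small rational $\lambda,\epsilon\in(0,1)$, the quantity $\Phi_j^t=\sum_{i\ne j}(w_i^t)^\lambda$ is a supermartingale until it exceeds $\epsilon$. Indeed, $1-w_j^t\le\Phi_j^t$, so the price is near $p_j$, and the $i$th term is multiplied in expectation by $1-\lambda\ell_i(p)+O(\lambda^2)\le1$. If $\Phi_j$ never again exceeds $\epsilon$, then $\Omega_j$ occurs by part 1. The maximal inequality gives

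$$\Pr(\Omega_j)\ge m_j(t):=\mathbb E\left[\max(0,1-\Phi_j^t/\epsilon)\right].$$

The number $m_j(t)$ is computable and converges to $\Pr(\Omega_j)$. The algorithm increases $t$ until it verifies that the sum of $m_j(t)$ over stable $j$ exceeds $1-\delta/2$. The set of stable traders and the constants $\lambda,\epsilon$ are finite data that do not depend on its input. □

### Prescribing Loss Rates

From here through Theorem 2, beliefs satisfy

$$p_1<\dots<p_{n-2}<p_{n-1}=p^*<p_n.\tag{4}$$

A trader who bets on the underpriced side can gain or lose, depending on whether he overbets. A trader on the overpriced side must lose. This leaves considerable freedom.

**Proposition 2.** *Let real numbers $\alpha_{ij}$ be given for all $i$ and all $j\notin\{i,n-1\}$, with*

$$0<\alpha_{i,i+1}\le\alpha_{i,i+2}\le\dots\le\alpha_{i,n-2}\quad\text{for all }i<n-2.\tag{5}$$

*For all small $\kappa>0$, there are regular piecewise linear strategies with $a_{ij}=\kappa\alpha_{ij}$ for all these $i,j$. They are computable if the beliefs, the $\alpha_{ij}$, and $\kappa$ are rational.*

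*Proof.* For $p\ne p^*$, let $\phi(b,p)$ be the expected logarithmic loss from staking $b$ on the underpriced side. It is strictly convex in $b$, vanishes at 0 with negative slope, and tends to infinity as $b\to1$. It thus has one positive zero $\beta(p)$, at which its slope is positive. For fixed $b>0$, $\phi$ strictly decreases as $p$ moves away from $p^*$, so $\beta$ strictly increases.

Trader $i$ takes the underpriced side at $p_j$ when $j<\min(i,n-1)$, and when $j=n\ne i$. In these cases we solve $\phi(b,p_j)=\kappa\alpha_{ij}$ with $b=b_i(p_j)=\beta(p_j)+O(\kappa)$.

When $i<j\le n-2$, he takes the overpriced side, and his loss is

$$-p^*\log(1-b)-(1-p^*)\log\left(1+\frac{bp}{1-p}\right).$$

For $p<p^*$ this is strictly increasing in $b$, with positive slope at 0, and strictly decreasing in $p$. The stakes giving loss $\kappa\alpha_{ij}$ are therefore $O(\kappa)$, and by (5) they strictly increase with $j$.

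Finally, set $b_i(p^*)=\sqrt\kappa$ for $i\ne n-1$, and set $b_i(p_i)=0$ and $b_i(0)=b_i(1)=1$. For small $\kappa$, the chosen values strictly increase away from $p_i$ on each side. Interpolate linearly. □

### Changes of Leader

While one trader leads, deficits move almost linearly. The next result shows that the lead then passes reliably to the first challenger whose deficit reaches zero, provided that the old leader loses under the new one.

**Proposition 3.** *Let $a_{ij}<0<a_{ji}$, and let $L$ be sufficiently large. Write $y=y^t$ and $\tau=y_i/|a_{ij}|$, and suppose that*

$$y_i\le L,\qquad y_k\ge L^{2/3}\ \ (k\ne j),\qquad y_k+\tau a_{kj}\ge L^{5/6}\ \ (k\ne i,j).$$

*Let $t'=t+\lceil\tau+L^{3/4}\rceil$. With conditional probability at least $1-1/L$:*

1. *$y_k^{t'}=y_k+\tau a_{kj}+O(L^{3/4})$ for all $k$,*
2. *$y_k^{t'}\ge L^{7/10}$ for all $k\ne i$,*
3. *$y_k^s\ge L^{2/3}/2$ for all $k\ne i,j$ and $s\in[t,t']$, and*
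4. *$w_j^s\ge1-1/L$ for all but $O(L^{3/4})$ periods $s\in[t,t']$.*

*Proof.* Call the traders other than $i$ and $j$ bystanders, and let $u=\log(w_i/w_j)$. We first find a function of $u$ that drifts upward whenever the bystanders' total wealth is small enough.

The drift of $u$ is $\ell_j(p)-\ell_i(p)$, which is positive at $p_j$ and at $p_i$. By (2), there is a constant $U$ such that this drift exceeds a positive constant when $|u|\ge U$. When $|u|\le U$, continuity and compactness keep the price between $p_i$ and $p_j$, and bounded away from both. The two traders then bet on opposite sides, and one outcome raises $u$ by at least a constant $\zeta>0$.

Choose $\lambda$ with $\min(p^*,1-p^*)e^{\lambda\zeta}\ge2$. Let $F(u)=e^{\lambda u}$ on a bounded interval containing every point within one step of $[-U,U]$, and extend $F$ by its tangent lines. Then $F$ is convex, with slope between two positive constants. For $|u|\le U$, the expected next value of $F$ is at least $2F(u)$. For $|u|\ge U$, convexity bounds its drift below by $F'(u)$ times the drift of $u$. So $F(u)$ always has drift at least a constant $c>0$.

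Put $\rho=L^{3/5}$, and note that $t'-t=O(L)$. By Azuma's inequality, with probability at least $1-1/L$, the martingale parts of $F(u^s)$ and of every $y_k^s$, started at $t$, stay within $\rho$ of zero until $t'$. We work on this event.

Let $s_2$ be the first time that a bystander's deficit is below $L^{2/3}/2$, or $t'$ if that comes first. Let $s_1$ be the first time that $u\ge-\rho$, or $s_2$ if that comes first. Note that $u^t<-\rho$. Before $s_1$ we have $1-w_j\le L^{-2}$, so by (2),

$$y_k^s=y_k+(s-t)a_{kj}+O(\rho)\qquad(t\le s\le s_1).\tag{6}$$

Since $y_i^{s_1}\ge0$, we get $s_1-t\le\tau+O(\rho)$. The hypotheses and (6) then keep every bystander's deficit above $L^{2/3}-O(\rho)$ through time $s_1$. Thus $s_1<s_2$ and $u^{s_1}=-\rho+O(1)$. It follows that $y_i^{s_1}=O(\rho)$, and hence that $s_1-t=\tau+O(\rho)$.

There remain $L^{3/4}+O(\rho)$ periods. Increments are bounded, so parts 1 and 4 follow. During these periods the bystanders' deficits stay above $L^{5/6}-O(L^{3/4})$, which gives part 3, and part 2 for $k\ne j$. Finally,

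$$F(u^{t'})\ge F(u^{s_1})+c(t'-s_1)-2\rho,$$

so $u^{t'}$ is at least a positive multiple of $L^{3/4}$. Since $y_j\ge u$, part 2 holds for $j$ as well. □

### Counter Machines

A two-counter machine has a finite set $Q$ of states and two nonnegative integer counters $c_1,c_2$. One state is the halting state. Every other state tests whether a designated counter is zero. Each of the two *branches* specifies the next state and changes to the counters $\Delta_1,\Delta_2\in\{-1,0,1\}$. A counter is decremented only when it has just tested positive.

There is a machine for which it is undecidable, given $N$, whether it halts from its initial state with counters $(N,0)$ (Minsky 1967, Chapter 14). We fix such a machine.

The market will be able to compare linear forms in a vector $x\in\mathbb R^3$, and to apply the maps

$$T_vx=x_1v-(x_2,x_3,0),\qquad v\in(0,\infty)^3.$$

These operations suffice to run the machine, even with errors that decay geometrically.

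**Proposition 4.** *There are a finite set $Z$ with a distinguished element $h$, linear forms $f_z$ $(z\in Z)$ with rational coefficients at least 1, positive rational vectors $v_z$ $(z\ne h)$, and rationals $\mu,\theta\in(0,1)$ with the following property.*

*For every $N$ there are a rational vector $x(N)$, computable from $N$, and a sequence $z_0,z_1,\dots$ in $Z$. The sequence ends at its first visit to $h$ if the machine halts on $N$, and otherwise is infinite and avoids $h$. Whenever $z_m$ is defined and*

$$\|x^0-x(N)\|\le\mu\theta^N,\qquad\|x^l-T_{v_{z_{l-1}}}x^{l-1}\|\le\mu\theta^N2^{-l}\quad(1\le l\le m),\tag{7}$$

*we have $x^m\in[1,7]^3$ and $f_z(x^m)\ge f_{z_m}(x^m)+\mu$ for all $z\ne z_m$.*

*Proof. Factoring matrices.* The map $T=T_{(2,2,1)}$ has characteristic polynomial $(\lambda-1)(\lambda^2-\lambda+1)$, so $T^6=I$. The orbit of $\xi=(3,3,4)$ is

$$(3,3,4),\ (3,2,3),\ (4,3,3),\ (5,5,4),\ (5,6,5),\ (4,5,5).$$

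No two of these vectors are proportional.

Each $T_v$ is invertible, and sends the unit vectors $e_1,e_2,e_3$ to $v,-e_1,-e_2$. The equation $P=T_{v''}T_{v'}T_v$ is therefore equivalent to

$$v''=Pe_3,\qquad v'=-T_{v''}^{-1}Pe_2,\qquad v=(T_{v''}T_{v'})^{-1}Pe_1.\tag{8}$$

So every rational matrix near $T^3$ is a product of three rational maps $T_v$ near $T$, and every rational matrix near $I$ is a product of six.

*Encoding.* Choose a rational $\theta\in(1/2,1)$ near 1. Choose distinct rational points $\xi_q$ $(q\in Q)$ near $\xi$, each with first coordinate 3. For a small rational $\eta>0$, fixed below, encode the configuration $(q,c_1,c_2)$ by

$$\xi_q+\eta\,(0,\theta^{c_1},\theta^{c_2}).$$

Let $x(N)$ encode the initial configuration. A branch $k$ from $q$ to $q'$ acts on encodings by the linear map

$$P_k:\quad\xi_q\mapsto\xi_{q'},\qquad e_2\mapsto\theta^{\Delta_1}e_2,\qquad e_3\mapsto\theta^{\Delta_2}e_3.$$

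This map is near $I$, so we can write $P_k=T_{v^{k,6}}\cdots T_{v^{k,1}}$. Put $\xi_{k,l}=T_{v^{k,l}}\cdots T_{v^{k,1}}\xi_q$, which is near $T^l\xi$.

We may assume that no two of the points $\xi_q$ and $\xi_{k,l}$ $(1\le l\le5)$ are proportional. The only possible coincidences are between points $\xi_{k,l}$ and $\xi_{k',l}$. We can move $\xi_{k,l}$ to any nearby rational point while preserving $P_k$:

- If $l\le3$, change $v^{k,l}$ and recompute the last three factors by (8).
- If $l\ge4$, change $v^{k,l+1}$ so that its map sends the desired point to $\xi_{k,l+1}$, and recompute the first three factors.

Small changes create no new coincidences, so finitely many changes remove them all.

*Selecting the next map.* The set $Z$ consists of the following points:

- the point $h=\xi_q$, where $q$ is the halting state;
- for each state $q$ that tests counter $r$, the point $\xi_q+\eta e_{r+1}$ for its zero branch and the point $\xi_q+\eta\theta e_{r+1}$ for its positive branch, where the point for branch $k$ has $v_z=v^{k,1}$;
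- the points $\xi_{k,l}$ with $1\le l\le5$, which have $v_z=v^{k,l+1}$.

Write $\hat x=x/x_1$, and define

$$f_z(x)=\|\hat z\|^2x_1-2\langle\hat z,x\rangle+G\,(x_1+x_2+x_3),$$

where the integer $G$ makes all coefficients at least 1. Then

$$f_z(x)-f_{z'}(x)=x_1\left(\|\hat x-\hat z\|^2-\|\hat x-\hat z'\|^2\right),$$

so minimizing $f_z(x)$ selects the nearest normalized point.

Let $\bar x^m$ be the exact trajectory from $x(N)$, with six maps for each machine step. Let $z_m$ be the point of $Z$ associated with the next map, or $h$ once the machine has halted. Each $\bar x^m$ is within $O(\eta)$ of the corresponding $\xi_q$ or $\xi_{k,l}$. For small $\eta$, it lies in $[3/2,13/2]^3$, and the only close comparison is between the two points of one state. If the tested counter equals $c$, the squared normalized distance to the positive point minus that to the zero point is

$$(\eta/3)^2(1-\theta)(2\theta^c-1-\theta).$$

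This is positive for $c=0$ and negative for $c\ge1$, and its absolute value is at least $(\eta/3)^2(1-\theta)^2$. Hence $z_m$ minimizes $f_z(\bar x^m)$ by a positive margin independent of $m$ and $N$.

*Errors.* A product of complete machine steps from $(q,c_1,c_2)$ to $(q',c_1',c_2')$ sends $\xi_q$ to $\xi_{q'}$, and $e_{r+1}$ to $\theta^{c_r'-c_r}e_{r+1}$. Here $c_r'\ge0$. At the first machine step that begins at or after time $l$, we have $c_r\le N+l$. An error introduced at time $l$ is therefore never amplified by more than $O(\theta^{-N-l})$. By (7),

$$\|x^m-\bar x^m\|=O\Big(\mu\sum_{l\ge0}(2\theta)^{-l}\Big)=O(\mu).$$

A sufficiently small $\mu$ completes the proof. □

### A Universal Market

**Theorem 2.** *There is an integer $n$ with the following property. For any beliefs satisfying (4) and any $\delta>0$, there are regular piecewise linear strategies, and rational initial wealth vectors $w^0(N)$ computable from $N$, such that for each $N$, with probability at least $1-\delta$:*

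1. *if the machine halts on $N$, then $w_{n-1}^t\to1$ and $p^t\to p^*$;*
2. *if it does not, then $w_{n-1}^t\to0$, the price spends a vanishing fraction of time in any closed subinterval of $(p_{n-2},p_n)$, and*
$$\limsup_{t\to\infty}\frac1t\sum_{s\le t}p^s\le p_{n-2}+\delta.$$

*If the beliefs are rational, the market is computable.*

*Proof. The traders.* Let $n=|Z|+5$. In increasing order of belief, the traders are

$$A_1,\ A_2,\ A_3,\ B,\ (C_z)_{z\ne h},\ C_h,\ D.$$

Thus $C_h$ holds the correct belief. Order the other $C_z$ so that $v_{z,3}$ is nondecreasing. The following table gives $\alpha_{ij}$, with one row for each trader and one column for each leader other than $C_h$. The $f_{z',l}$ are the coefficients of $f_{z'}$, and the positive integers $K$ and $\Lambda$ are fixed below.

| | $A_1$ | $A_2$ | $A_3$ | $B$ | $C_z$ | $D$ |
|---|---|---|---|---|---|---|
| $A_1$ | $0$ | $1$ | $1$ | $1$ | $g_z$ | $-\Lambda$ |
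| $A_2$ | $-1/K$ | $0$ | $1$ | $1$ | $g_z+v_{z,1}$ | $-\Lambda$ |
| $A_3$ | $-1/K$ | $-1/K$ | $0$ | $1$ | $g_z+v_{z,1}+v_{z,2}$ | $-\Lambda$ |
| $B$ | $0$ | $0$ | $-1/K$ | $0$ | $v_{z,3}$ | $0$ |
| $C_{z'}$ | $f_{z',1}$ | $f_{z',2}$ | $f_{z',3}$ | $-1$ | $\mathbf 1[z'\ne z]$ | $\Lambda$ |
| $D$ | $1$ | $0$ | $0$ | $0$ | $-1$ | $0$ |

Choose integers $g_z\ge1$ that increase fast enough for the first three rows to be nondecreasing across the columns $C_z$. Then (5) holds, and Proposition 2 supplies strategies with these loss rates multiplied by some $\kappa>0$.

*An ideal round.* The lead will pass from $A_1$ to $A_2$, $A_3$, $B$, some $C_z$, $D$, and back to $A_1$. Each of these changes satisfies the sign condition of Proposition 3. So does the change from $B$ to $C_h$, since everyone else loses while $C_h$ leads.

First ignore the error terms. Measure deficits in units of a scale $S$, and time in units of $S/\kappa$. Let $x=x^m$ be as in Proposition 4, and let $z=z_m$. Suppose that the round begins with the deficits in the first row below, where $0\le r_{z'}\le\mu/2$. Write

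$$\sigma=r_z+f_z(x),\qquad\gamma_{z'}=r_{z'}+f_{z'}(x)-\sigma.$$

If $z\ne h$, also write

$$x'=T_{v_z}x,\qquad\omega=\sigma+g_zx_1+x_2+x_3,\qquad\gamma'_{z'}=\gamma_{z'}+x_1\mathbf 1[z'\ne z].$$

Each later row gives the deficits at the end of a leader's turn. It equals the previous row plus the duration times that leader's column of loss rates.

| Leader | Duration | $A_1$ | $A_2$ | $A_3$ | $B$ | $C_{z'}$ | $D$ |
|---|---|---|---|---|---|---|---|
| (start) | | $0$ | $x_1/K$ | $(x_1+x_2)/K$ | $x_3/K$ | $r_{z'}$ | $0$ |
| $A_1$ | $x_1$ | $0$ | $0$ | $x_2/K$ | $x_3/K$ | $r_{z'}+f_{z'}(x_1,0,0)$ | $x_1$ |
| $A_2$ | $x_2$ | $x_2$ | $0$ | $0$ | $x_3/K$ | $r_{z'}+f_{z'}(x_1,x_2,0)$ | $x_1$ |
| $A_3$ | $x_3$ | $x_2+x_3$ | $x_3$ | $0$ | $0$ | $\sigma+\gamma_{z'}$ | $x_1$ |
| $B$ | $\sigma$ | $\sigma+x_2+x_3$ | $\sigma+x_3$ | $\sigma$ | $0$ | $\gamma_{z'}$ | $x_1$ |
| $C_z$ | $x_1$ | $\omega$ | $\omega+x_1'$ | $\omega+x_1'+x_2'$ | $x_3'$ | $\gamma'_{z'}$ | $0$ |
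| $D$ | $\omega/\Lambda$ | $0$ | $x_1'$ | $x_1'+x_2'$ | $x_3'$ | $\gamma'_{z'}+\omega$ | $0$ |

If $z=h$, the table stops after the turn of $B$.

By Proposition 4, $x$ and $x'$ lie in $[1,7]^3$, and $\gamma_{z'}\ge\mu/2$ for $z'\ne z$. Hence each turn ends with exactly two zero deficits, those of the outgoing and incoming leaders. All other deficits are at least $\min(1/K,\mu/2)$.

Every deficit in the table is at most $\Gamma-1$, for a constant $\Gamma\ge8$ that does not depend on $K$ or $\Lambda$. Fix $K\ge2\Gamma/\mu$ and $\Lambda\ge\Gamma/\delta$, and note that $K\ge16$. In units of $KS$, the last row has the same form as the first, with $x'$ in place of $x$. A round therefore applies one map and multiplies the scale by $K$.

*The actual rounds.* Let $M=\lceil M_0\theta^{-4N}\rceil$, where $M_0$ is a large integer that depends on the market and $\delta$ but not on $N$. Put $S_m=MK^m$ and $L_m=\Gamma S_m$. From the actual deficits at the start of round $m$, define

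$$x^m=\frac K{S_m}\left(y_{A_2},\ y_{A_3}-y_{A_2},\ y_B\right),\qquad r_z=\frac{y_{C_z}}{S_m}.$$

We maintain three conditions at the start of each round:

- (a) every deficit except that of $A_1$ is at least $L_m^{2/3}$;
- (b) $y_D=O(S_m^{3/4})$, and $r_z\le\mu/2$ for all $z$;
- (c) $x^0,\dots,x^m$ satisfy (7).

For round 0, take target deficits for $A_2,A_3,B$ that give $x^0=x(N)$. Take targets $M^{3/4}$ for $D$ and every $C_z$. Give each of these traders a wealth that is a power of 2, with deficit within 1 of its target, and give the remainder to $A_1$. This defines $w^0(N)$, and (a)–(c) hold for large $M_0$.

Suppose that the conditions hold in round $m$. Apply Proposition 3, with $L=L_m$, to each turn in succession. The update in its first conclusion is a fixed linear map, and there are at most six turns. The actual deficits therefore stay within $O(S_m^{3/4})$ of $S_m$ times the table. This verifies the first and third hypotheses at each application. The second hypothesis follows from (a) for the first turn, and from conclusion 2 afterward. The round fails with conditional probability at most $6/L_m$.

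Suppose that it succeeds and $z_m\ne h$. Condition (a) is restored because $L_m^{7/10}\ge L_{m+1}^{2/3}$. Trader $D$ begins his turn with deficit at most 1, so he ends it with deficit $O(S_m^{3/4})$, with a constant independent of $m$. The new $r_z$ are at most $\Gamma/K\le\mu/2$. This restores (b). Finally,

$$\|x^{m+1}-T_{v_{z_m}}x^m\|=O(S_m^{-1/4})=O\left(M_0^{-1/4}\theta^N2^{-m}\right),$$

which restores (c). The probability that any round fails is at most $\sum_m6/L_m\le\delta/2$.

*The two outcomes.* If the machine halts, the lead eventually passes to $C_h$. By conclusion 2, his wealth is then at least $1-\delta/2$. By Proposition 1, it converges to 1 with conditional probability at least $1-\delta/2$, and then $p^t\to p^*$ by (2).

If the machine does not halt, $C_h$ is always a bystander, and his wealth tends to 0 by conclusion 3. By conclusion 4 and (2), the price is within $O(1/S_m)$ of the leader's belief in all but $O(S_m^{3/4})$ periods of round $m$. The exceptional periods have density zero, and no leader's belief lies in $(p_{n-2},p_n)$. The only leader with belief above $p_{n-2}$ is $D$. Up to lower-order terms, each of his turns lasts at most $\Gamma/\Lambda\le\delta$ times as long as the preceding turn of $A_1$. The bound on the average price follows. □

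## Consequences

### Wealth, Prices, and Simulation

**Corollary 1.** *For every $\epsilon\in(0,1/4)$, there is a computable market with regular strategies, and with exactly one belief above $p^*$, for which no algorithm taking rational initial wealth as input can do any of the following:*

1. *estimate the correct trader's limiting expected wealth to within $1/2-\epsilon$;*
2. *give a time after which his expected wealth stays within $1/4$ of its limit;*
3. *distinguish inputs for which the expected time-averaged price eventually stays above $1-\epsilon$ from those for which it eventually stays below $\epsilon$.*

*Proof.* Apply Theorem 2 with rational beliefs, a rational $\delta<\epsilon/3$, $p_{n-2}=\delta$, and $p^*=1-\delta$. The limit in part 1 exists by Proposition 1. It is at least $1-\delta$ if the machine halts and at most $\delta$ otherwise, so an estimate would decide halting. The same is true in part 2, since expected wealth at a given time is computable. By Fatou's lemma, the expected average price has lower limit at least $(1-\delta)^2$ in the first case, and upper limit at most $3\delta$ in the second. □

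The constant $1/2$ in part 1 is optimal, since one can always answer $1/2$. Traders with the same belief and strategy act as a single trader. The corollary therefore also applies when everyone starts with one dollar, and the input is the number of traders of each of $n$ fixed types.

### Small Bets and Utility Maximization

**Corollary 2.** *For every $p^*\in(0,1)$ and $\epsilon>0$, there are beliefs satisfying (4) and regular strategies for which conclusions 1 and 2 of Theorem 2 hold, no trader ever stakes more than a fraction $\epsilon$ of his wealth, and each trader maximizes, under his own belief, the expectation of an increasing concave function of his one-period gross return.*

*Proof.* Write $\operatorname{logit}p=\log(p/(1-p))$ and $d_i=|\operatorname{logit}p_i-\operatorname{logit}p^*|$. Any fixed positive stake loses at a fair price, so $\beta(p)\to0$ as $p\to p^*$. Choose $p_n$ with $\beta(p_n)<\epsilon$. Then choose $p_1$ with $d_1<d_n$ and $\beta(p_1)<\beta(p_n)$. Choose the remaining beliefs with $d_{i+1}<d_i/2$ for $i\le n-3$.

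For small $\kappa$, the stakes $b_i(p_j)$ in Proposition 2 are below $\epsilon$. They also strictly increase with $|\operatorname{logit}p_j-\operatorname{logit}p_i|$. For $i<n$, both quantities increase along the order $j=i,i+1,\dots,n-1,i-1,\dots,1,n$. For $i=n$, both increase as $j$ decreases. We may thus interpolate the same stakes by a regular strategy

$$b_i(p)=\chi_i\left(|\operatorname{logit}p-\operatorname{logit}p_i|\right),$$

where $\chi_i:[0,\infty)\to[0,1)$ is an increasing bijection that is linear between consecutive nodes. Prices lie in $[p_1,p_n]$, so every bet placed is below $\epsilon$. The proof of Theorem 2 uses only regularity and the loss rates, so it still applies.

Define $u_i(R)=R-1$ for $R\ge1$, and $u_i(1-b)=-\int_0^b\exp(\chi_i^{-1}(s))\,ds$ for $0\le b<1$. This function is increasing and concave. At a price $p<p_i$, selling is worse than not trading, and the first-order condition for buying is

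$$\exp\left(\chi_i^{-1}(b)\right)=\frac{p_i(1-p)}{(1-p_i)p}.$$

Its solution is $b_i(p)$. The case $p>p_i$ is symmetric. □

### Three Traders

Kets et al. estimate limits by averaging over time. Such averages can fail to converge with only three traders.

**Proposition 5.** *Let $p_1<p_2<p^*<p_3$ and $\delta>0$. There are regular strategies and initial wealth such that, with probability at least $1-\delta$, every trader's time-averaged wealth has upper limit at least $1-\delta$ and lower limit at most $\delta$.*

*Proof.* Let $K\ge\max(3,1/\delta)$. Apply Proposition 2 with four traders, and remove the one with belief $p^*$. This gives loss rates $a_{21}=a_{32}=a_{13}=-\kappa$ and $a_{12}=a_{23}=a_{31}=K\kappa$. Start with $y_2=Y_0$ and $y_3=Y_0^{3/4}$ for a large $Y_0$.

Apply Proposition 3 repeatedly, with $L$ equal to the challenger's deficit $Y_l$. The lead cycles through $1,2,3$, and $Y_{l+1}=KY_l+O(Y_l^{3/4})$. The probability of any failure is at most $2/Y_0$. Turn $l$ lasts $(1+o(1))Y_l/\kappa$ periods. At its end, the leader has thus held wealth $1-o(1)$ for at least a fraction $1-1/K-o(1)$ of all past periods. □

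## Discussion

Monotone betting is too weak an assumption to support a general method for computing limiting wealth and prices. Such a method exists for each regular, computable market whose beliefs lie on one side of the truth. With one trader on the other side, there need be no computable formula and no computable bound on how long a simulation must run. Positive results for many traders must use further structure, as those for Kelly and fractional Kelly betting do.

Three questions remain open. First, our stakes are tuned exactly, and we do not know whether the result persists on an open set of strategies. Second, we do not know whether it can be obtained with CRRA traders alone. Third, our result concerns the value of limiting expected wealth from a given initial state. It does not settle the decidability of whether that value is exactly zero, which is how Kets et al. define vanishing, or of whether a trader prevails almost surely from every initial state.
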